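# Uniform Improvements of the Balanced Design of Time Series Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The balanced design of time series experiments applies complete randomization across periods and is justified by its worst-case variance. We ask by what factor its variance can be reduced on every table of potential outcomes at once, when carryover lasts one period and outcomes are bounded. We first show that the design, paired with its Horvitz–Thompson estimator, is inadmissible. A simple change to both is never worse under any convex loss, and it asymptotically removes at least a quarter of the variance when the treatment effect is constant. We then locate the limit of such improvements as the horizon grows. Over constant-effect tables, the best uniform factor lies between $(1+\sqrt3)/4\approx0.683$ and $\pi/(\pi-1)^2\approx0.685$. Over all tables it lies between $0.703$ and $0.81$, the latter for horizons $T\equiv1\pmod 4$. The lower bounds cover adaptive designs and arbitrary estimators. The upper bounds use non-adaptive designs and linear estimators that are unbiased for every table.

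## 1 Introduction

A time series experiment switches one unit between treatment and control. Under carryover, the period after a switch reveals neither of the two outcomes being compared, so the switching pattern determines the precision. Bojinov, Simchi-Levi and Zhao [3] found the minimax design among those that flip independent coins at fixed times. For outcomes in $[0,B]$, the balanced design of [1] lowers the worst-case variance to about $4B^2/T$, within a factor of two of the best design for the Horvitz–Thompson estimator. More recently, Hu [7] used random run lengths in continuous time to improve on independent fixed blocks by at least 32% in the worst case. Minimax rates over all designs and estimators under interference are studied in [8, 10].

These results compare worst cases, and a design with a better worst case may still do worse on the outcomes a particular experimenter faces. Without interference, balancing some outcome patterns costs precision on others [6]. The authors of [1] likewise adopt the minimax rule because a design that is good in all scenarios may not exist. The closest table-by-table comparisons keep the design fixed. There the Horvitz–Thompson estimator is admissible among unbiased estimators [5], although under interference it can be inadmissible once bias is allowed [9].

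In this work, we change the design and the estimator together, and we measure the result against the variance of the balanced design on each table. With one-period carryover, a uniform gain of constant order turns out to be possible. For constant effects and long horizons, the largest such gain is between 31.5% and 31.7%. For arbitrary effects it is strictly smaller.

Our tools have clear precedents. We use Rao–Blackwellization [2] and the van Trees inequality [4]. We also separate the variance into a baseline spectrum and an effect spectrum, as Hu [7] does.

## 2 Setups and notations

### 2.1 The assignment path and the potential outcomes

Let $T$ be odd and put $n=T-1\ge4$. Period $t$ receives $W_t\in\{0,1\}$, and we write $S_t=2W_t-1$. We keep two assumptions of [1].

**Assumption 1** (One-period carryover). *The outcome of period $t$ depends on the assignment path only through $(W_{t-1},W_t)$.*

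**Assumption 2** (Bounded outcomes). *All potential outcomes lie in $[0,B]$.*

The table $\mathbb Y$ of potential outcomes is fixed. Period $t\ge2$ is *usable* if $W_{t-1}=W_t$, in which case its observed outcome $Y_t$ is $Y_t(\mathbf 1)$ or $Y_t(\mathbf 0)$. We identify $\{2,\dots,T\}$ with the cycle $\mathbb Z_n$, and sums run over this cycle unless stated otherwise. The baseline, the effect and the estimand are

$$\mu_t=\frac{Y_t(\mathbf 1)+Y_t(\mathbf 0)}2,\qquad \delta_t=Y_t(\mathbf 1)-Y_t(\mathbf 0),\qquad \tau=\frac1n\sum_t\delta_t .$$

A table has *constant effect* if $\delta_t=\tau$ for all $t$. Its baseline may vary arbitrarily.

### 2.2 The balanced design

The balanced design draws $S\in\{\pm1\}^{\mathbb Z_n}$ uniformly subject to $\sum_tS_t=0$. In particular, $W_T=W_1$. Its Horvitz–Thompson estimator is

$$\hat\tau^\dagger=\frac{2\kappa}{n}\sum_t(S_{t-1}+S_t)Y_t,\qquad \kappa=\frac{n-1}{n-2}.$$

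This estimator is unbiased, and we denote its variance by $V^\dagger(\mathbb Y)$. With $\bar\mu$ the mean of the $\mu_t$, put

$$\nu_t=\mu_t+\mu_{t+1}-2\bar\mu,\qquad U(\mathbb Y)=\frac4{n^2}\sum_t\nu_t^2 .$$

We use the following asymptotic form of the variance formula in [1]. Constants in $O(\cdot)$ never depend on the table.

**Lemma 1.** *For every real-valued table satisfying Assumption 1,*
$$V^\dagger=\bigl(1+O(1/n)\bigr)\Bigl(U+\frac1{n^2}\sum_t\delta_t^2\Bigr).$$

Appendix A.1 gives a short derivation.

## 3 Problem formulation

A *procedure* chooses each $W_t$ as a measurable function of a random seed and the outcomes observed so far. It then reports any measurable function $\hat\tau$ of the seed and the data. It may know $B$ and $T$, and it may be biased. Its risk is $\mathrm{MSE}(\mathbb Y)=\mathbb E(\hat\tau-\tau)^2$.

The *uniform improvement factor* is

$$\gamma_T^{\rm all}=\inf\bigl\{\gamma:\ \text{some procedure has }\mathrm{MSE}(\mathbb Y)\le\gamma V^\dagger(\mathbb Y)\text{ for all }\mathbb Y\bigr\},$$

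where $\mathbb Y$ ranges over tables satisfying Assumptions 1 and 2. We define $\gamma_T^{\rm const}$ in the same way, requiring the inequality only for constant-effect tables. Both factors are at most one. The guarantee in [1] leaves open whether either stays below one as $T$ grows.

## 4 The design of uniformly better experiments

### 4.1 A filled design

The pattern $101$ wastes two periods, while $111$ makes both usable and loses no other observation. This suggests the following design.

1. Draw $S$ from the balanced design. Independently, use a fair coin to call either the even or the odd periods *anchors*.
2. Let $F$ be the set of non-anchors whose two neighbors have the same sign. Give each period of $F$ the treatment of its neighbors, and run the resulting path.

Let $\bar s$ be the average of the *original* signs on $F$, with $\bar s=0$ if $F$ is empty. Put $G_t=\bar s$ on $F$ and $G_t=S_t$ elsewhere. The estimator is

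$$\hat\tau^{\rm f}=\frac{2\kappa}{n}\sum_t(G_{t-1}+G_t)Y_t .$$

**Theorem 2.** *Under Assumption 1, for every table, $\hat\tau^{\rm f}$ is unbiased and*
$$\mathbb E\,\psi(\hat\tau^{\rm f}-\tau)\le\mathbb E\,\psi(\hat\tau^\dagger-\tau)\quad\text{for every convex }\psi .$$
*Its variance is*
$$\mathrm{Var}(\hat\tau^{\rm f})=\frac34\,U+\frac1{4n^2}\sum_t(\delta_t-\delta_{t+1})^2+O(V^\dagger/n).\tag{1}$$

The proof is in Appendix A.2. For constant effects, (1) gives the factor $3/4+O(1/n)$. There is no first-order gain when the baseline is flat and the effect alternates in sign. A variant covers that case too.

Suppose $4$ divides $n$, and choose the anchors as before. Completely randomize the anchors, treating exactly half. Give each non-anchor with equal neighbors their treatment. The remaining non-anchors are even in number, and we completely randomize them as well.

Now let $S$ denote the path that is run. Put $G_t=\frac29S_t$ on non-anchors with equal neighbors, and $G_t=S_t$ elsewhere. The number $\lambda=\mathbb E[S_t(G_{t-1}+G_t)]$ does not depend on $t$, and we report

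$$\hat\tau^{\rm g}=\frac2{n\lambda}\sum_t(G_{t-1}+G_t)Y_t .$$

**Proposition 3.** *Under Assumption 1, if $T\equiv1\pmod4$, then for every table $\hat\tau^{\rm g}$ is unbiased and*
$$\mathrm{Var}(\hat\tau^{\rm g})\le\bigl(0.81+O(1/n)\bigr)V^\dagger .$$

The proof is in Appendix A.3.

### 4.2 A tiled design

The coefficient $3/4$ in (1) can be lowered further, at the price of a larger coefficient on effect heterogeneity.

**Theorem 4.** *For every $\varepsilon>0$ there is $b_\varepsilon<\infty$ with the following property. For all sufficiently large odd $T$, there are a non-adaptive design and a linear estimator such that, for every table satisfying Assumption 1, the estimator is unbiased and*
$$\mathrm{Var}(\hat\tau)\le\Bigl(\frac{\pi}{(\pi-1)^2}+\varepsilon\Bigr)U+\frac{b_\varepsilon}{n^2}\sum_t(\delta_t-\tau)^2 .$$

Appendix A.4 gives the construction. It assigns treatment in blocks of two periods, with block signs whose spectrum is close to $\frac{\pi/2}{1+|\sin\omega|}$. The weights are a linear filter of those signs that vanishes at every switch. The filter makes the variance ratio nearly equal across frequencies, which is what a uniform comparison requires. Finite pieces of this schedule, called tiles, are then laid at randomly drifting offsets, so that a periodic effect cannot stay aligned with the blocks.

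## 5 Performance analysis

The next result shows that Theorem 4 is nearly optimal, even against adaptive and nonlinear methods.

**Theorem 5.** *For every $0\le\gamma<(1+\sqrt3)/4$ there is $c>0$ with the following property. For all sufficiently large odd $T$ and every procedure, some constant-effect table satisfying Assumptions 1 and 2 has*
$$\mathrm{MSE}(\mathbb Y)\ge\gamma V^\dagger(\mathbb Y)+cB^2/T .$$

The proof, in Appendix A.5, draws the baseline from an autoregression with coefficient $2-\sqrt3$. Design under autoregressive errors is classical [11]. At this particular coefficient, the information in a path is essentially proportional to the number of adjacent pairs of periods containing a usable one. That number is at most $T$, however the path is chosen.

The additive term shows that the bound does not come from tables with negligible risk. Without carryover, the same argument gives the constant $1$, so the gains of Section 4 depend on temporal interference.

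Effect heterogeneity makes uniform improvement strictly harder.

**Proposition 6.** *Along odd $T$,*
$$\liminf_{T\to\infty}\gamma_T^{\rm all}\ge\frac{18\pi}{14\pi+21\sqrt3}>0.703 .$$

The proof is in Appendix A.6. Combining these bounds with Lemma 1, Proposition 3 and Theorem 4 gives our main conclusion.

**Corollary 7.** *Along odd $T$,*
$$0.6830<\frac{1+\sqrt3}4\le\liminf\gamma_T^{\rm const}\le\limsup\gamma_T^{\rm const}\le\frac{\pi}{(\pi-1)^2}<0.6850 .$$
*Along $T\equiv1\pmod4$,*
$$0.703<\liminf\gamma_T^{\rm all}\le\limsup\gamma_T^{\rm all}\le0.81 .$$

## 6 Concluding remarks

Under one-period carryover, the variance of the balanced design can be reduced by a constant fraction on every table in long experiments. No procedure can make that fraction exceed 31.7% asymptotically. The designs of Section 4.1 are easy to run. The tiled design serves to locate the limit and may need very long horizons.

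We have not determined either factor exactly. The remaining gap is below $0.002$ for constant effects and about $0.11$ for arbitrary effects. Variance estimation for the new designs also remains to be developed.

## References

[1] Anonymous. A balanced design of time series experiments. Submitted to the NeurIPS workshop *A causal view on dynamical systems*, 2022.

[2] D. Blackwell. Conditional expectation and unbiased sequential estimation. *Annals of Mathematical Statistics*, 18:105–110, 1947.

[3] I. Bojinov, D. Simchi-Levi, and J. Zhao. Design and analysis of switchback experiments. *Management Science*, 69:3759–3777, 2023.

[4] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[5] V. P. Godambe and V. M. Joshi. Admissibility and Bayes estimation in sampling finite populations, I. *Annals of Mathematical Statistics*, 36:1707–1722, 1965.

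[6] C. Harshaw, F. Sävje, D. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 2024.

[7] Y. Hu. Spectral design of random-duration switchbacks. arXiv:2609.13698, 2026.

[8] V. Kandiros, C. Harshaw, and F. Sävje. A design-based minimax theory for network experiments. arXiv:2608.04909, 2026.

[9] V. Karwa and E. M. Airoldi. On the admissibility of Horvitz–Thompson estimator for estimating causal effects under network interference. arXiv:2312.01234, 2023.

[10] V. Karwa and E. M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.

[11] J. Kiefer and H. P. Wynn. Optimum and minimax exact treatment designs for one-dimensional autoregressive error processes. *Annals of Statistics*, 12:431–450, 1984.

## A Proof of main results

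### A.1 Proof of Lemma 1

Consider $N$ completely randomized signs with sum zero. Multiplying their sum by $S_1\cdots S_{k-1}$ and taking expectations gives
$$\mathbb E[S_1\cdots S_k]=-\frac{k-1}{N-k+1}\,\mathbb E[S_1\cdots S_{k-2}].$$
For fixed $k$, a product of $k$ distinct signs therefore has mean zero if $k$ is odd and $O(N^{-k/2})$ if $k$ is even. We use three consequences.

* **(F1)** The covariance matrix of the signs is $\frac N{N-1}(I-\mathbf 1\mathbf 1^\top/N)$.
* **(F2)** On a cycle, the products $S_{t-1}S_t$ have covariance $I+O(1/N)$ in operator norm. Indeed, the diagonal entries are $1+O(N^{-2})$, adjacent entries are $O(1/N)$, and all others are $O(N^{-2})$.
* **(F3)** A linear combination of $O(N)$ distinct nonconstant products of at most three signs has second moment at most a constant times the sum of its squared coefficients. This holds because all cross moments are $O(1/N)$.

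In a usable period, $Y_t=\mu_t+S_t\delta_t/2$. Since $\sum_tS_t=0$,
$$\hat\tau^\dagger=\frac\kappa n\Bigl[2\sum_tS_t\nu_t+\sum_t(1+S_{t-1}S_t)\delta_t\Bigr].$$
The two sums are uncorrelated by the symmetry $S\mapsto-S$. Apply (F1) to the first, using $\sum_t\nu_t=0$, and (F2) to the second. ∎

### A.2 Proof of Theorem 2

Let $\mathcal F$ be generated by the choice of anchors and the signs outside $F$. Because $S$ is balanced, $\mathcal F$ determines $\bar s$. Given $\mathcal F$, the signs on $F$ are uniform subject to having mean $\bar s$.

Each window $\{t-1,t\}$ contains one anchor, of sign $a$, and one non-anchor $j$. If $j\notin F$, the $t$-th summands of the two estimators coincide and are $\mathcal F$-measurable. If $j\in F$, the summand of $\hat\tau^\dagger$ is
$$(a+S_j)(\mu_t+a\delta_t/2),$$
since it vanishes unless $S_j=a$. Its conditional mean is $(a+\bar s)(\mu_t+a\delta_t/2)$, which is the summand of $\hat\tau^{\rm f}$. Hence
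$$\hat\tau^{\rm f}=\mathbb E[\hat\tau^\dagger\mid\mathcal F].$$
Unbiasedness follows, and Jensen's inequality gives the convex comparison.

For the variance, fix the choice of anchors and let $j$ run over non-anchors. Put
$$x_j=2\nu_j+S_{j-1}(\delta_j+\delta_{j+1}),\qquad Q=\sum_j\bigl(4\nu_j^2+(\delta_j+\delta_{j+1})^2\bigr),$$
$$M=|F|,\qquad A=\sum_{j\in F}x_j^2,\qquad H=\sum_{j\in F}x_j .$$
Then $\hat\tau^\dagger-\hat\tau^{\rm f}=\frac\kappa n\sum_{j\in F}(S_j-\bar s)x_j$. By the formula for sampling without replacement, the last sum has conditional variance
$$\Delta=(1-\bar s^2)\frac M{M-1}\Bigl(A-\frac{H^2}M\Bigr),$$
with $\Delta=0$ if $M\le1$. We always have $0\le\Delta\le2A\le4Q$. Sign symmetry and $\Pr(j\in F)=\frac12+O(1/n)$ give $\mathbb EA=Q/2+O(Q/n)$.

The pairs $\{j,j+1\}$ partition the cycle, so $\sum_j\nu_j=0$. Consequently,
$$M-\frac n4=\frac12\sum_jS_{j-1}S_{j+1},\qquad M\bar s=\frac12\sum_j(S_j+S_{j-1}S_jS_{j+1}),$$
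$$H=\sum_j\nu_jS_{j-1}S_{j+1}+\frac12\sum_j(\delta_j+\delta_{j+1})(S_{j-1}+S_{j+1}).$$
By (F3), their second moments are $O(n)$, $O(n)$ and $O(Q)$. In particular, $\Pr(M<n/8)=O(1/n)$. On the event $M\ge n/8$,
$$|\Delta-A|=O\bigl(Q(M\bar s)^2/n^2+Q/n+H^2/n\bigr).$$
Thus $\mathbb E\Delta=Q/2+O(Q/n)$. Averaging over the two choices of anchors yields
$$V^\dagger-\mathrm{Var}(\hat\tau^{\rm f})=\frac{1+O(1/n)}{4n^2}\sum_t\bigl(4\nu_t^2+(\delta_t+\delta_{t+1})^2\bigr).$$
Subtracting this from Lemma 1 gives (1). ∎

### A.3 Proof of Proposition 3

Write $x=2/9$ and $R_t=S_t(G_{t-1}+G_t)$. The weight $G_{t-1}+G_t$ vanishes at every switch, and $\sum_tG_t=0$. Therefore
$$n\lambda\hat\tau^{\rm g}=2\sum_tG_t\nu_t+\sum_tR_t\delta_t .$$
By sign symmetry, the first sum has mean zero and is uncorrelated with the second.

Fix the choice of anchors. Let $i$ run over anchors and $j$ over non-anchors, and let $C$ be the set of non-anchors with unequal neighbors. Substituting the definition of $G$ gives
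$$\sum_tG_t\nu_t=\sum_iS_i\Bigl(\nu_i+\frac x2(\nu_{i-1}+\nu_{i+1})\Bigr)+\sum_{j\in C}S_j\nu_j,$$
$$\sum_tR_t\delta_t=\sum_j\Bigl(1+\frac x2+\frac x2S_{j-1}S_{j+1}\Bigr)(\delta_j+\delta_{j+1})+\sum_{j\in C}S_{j-1}S_j(\delta_j-\delta_{j+1}).$$
Given the anchor signs, both sums over $C$ have mean zero. Hence the estimator is unbiased for either choice of anchors, and $\lambda=1+x/2+O(1/n)$.

We have $|C|\ge2$ always, and $\Pr(|C|<n/8)=O(1/n)$ by (F3). It follows that
$$\mathbb E\Bigl[\mathbf 1\{j\in C\}\frac{|C|}{|C|-1}\Bigr]=\frac12+O(1/n).$$
Apply (F1) to the sums over $C$, conditionally on the anchor signs. Apply (F1) and (F2) to the anchors, and average over the two choices of anchors. Up to factors $1+O(1/n)$,
$$\mathrm{Var}\sum_tG_t\nu_t\le\Bigl(\frac{(1+x)^2}2+\frac14\Bigr)\sum_t\nu_t^2=\frac{323}{324}\sum_t\nu_t^2,$$
$$\mathrm{Var}\sum_tR_t\delta_t\le\frac{x^2}8\sum_t(\delta_t+\delta_{t+1})^2+\frac14\sum_t(\delta_t-\delta_{t+1})^2\le\sum_t\delta_t^2 .$$
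Since $(1+x/2)^{-2}=0.81$, Lemma 1 completes the proof. ∎

### A.4 Proof of Theorem 4

Write $\langle\cdot\rangle$ for the average over $\omega\in[-\pi,\pi]$, and $\tilde x(\omega)=\sum_tx_te^{\mathrm i\omega t}$. Define
$$h(\omega)=|\sin\omega|=\sum_{k\ge1}c_k(2-2\cos2k\omega),\qquad c_k=\frac2{\pi(4k^2-1)},\qquad f=\frac{\pi/2}{1+h}.$$
Here $\sum_kc_k=1/\pi$, $\langle h\rangle=2/\pi$ and $\langle f\rangle=1$. The partial sums $h_K$ satisfy $0\le h_K\le h$ and converge uniformly to $h$.

Expanding the reciprocal of $1+h=(1+2/\pi)-2\sum_kc_k\cos2k\omega$ as a geometric series shows that
$$f(\omega)=1+\sum_{k\ge1}p_k\cos2k\omega,\qquad p_k\ge0,\qquad\sum_kp_k=f(0)-1=\frac\pi2-1<1 .$$

**Step 1: block signs.** Fix $K\ge1$ and put $L=4\cdot K!$. We draw $\sigma\in\{\pm1\}^L$ as follows.

With probability $p_k$, for each $k\le K$, cut $\{1,\dots,L\}$ into intervals of length $2k$. Within each interval, pair the positions at distance $k$. Completely randomize the $L/2$ pairs, giving both members of a pair the same sign. With the remaining probability, completely randomize the $L$ positions individually.

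Then $\sum_i\sigma_i=0$, and $-\sigma$ has the same law as $\sigma$. Put $P(\omega)=L^{-1}\mathbb E|\tilde\sigma(2\omega)|^2$. By (F1),
$$P(\omega)\le\frac L{L-2}\Bigl(1+\sum_{k\le K}p_k\cos2k\omega\Bigr)\le f(\omega)+\eta_K,$$
where $\eta_K\to0$. Since $\langle P\rangle=\langle f\rangle=1$, we also have $\langle|P-f|\rangle\le2\eta_K$.

**Step 2: one tile.** A tile consists of the $\ell=2L+4K$ positions $1-2K\le t\le2L+2K$. Its treatment signs are $s_{2i-1}=s_{2i}=\sigma_i$ for $1\le i\le L$, continued by $\sigma_1$ on the left and $\sigma_L$ on the right. With $\sigma_i=0$ outside $\{1,\dots,L\}$, its weights are
$$q_{2i}=\sigma_i+\sum_{k\le K}c_k(2\sigma_i-\sigma_{i-k}-\sigma_{i+k}),\qquad q_{2i+1}=\frac{\sigma_i+\sigma_{i+1}}2 .$$
The weights vanish outside the tile, at its first position, and at every switch. Their transform is
$$\tilde q(\omega)=\tilde\sigma(2\omega)\bigl(1+\cos\omega+h_K(\omega)\bigr).$$
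Thus $\tilde q(0)=0$. The identity $(1+\cos\omega+h)^2=(2+2\cos\omega)(1+h)$ gives
$$\mathbb E|\tilde q(\omega)|^2\le(2+2\cos\omega)\,L\,(\pi/2+2\eta_K).\tag{2}$$

Let $z=\sum_ts_tq_t$ be the *mass* of the tile. By Parseval's identity,
$$\sum_i\sigma_iq_{2i}+\sum_iq_{2i+1}^2=\bigl\langle|\tilde\sigma(2\omega)|^2(1+h_K+\cos^2\omega)\bigr\rangle .$$
The left side differs from $z$ by at most $K+1$. Indeed, the $2K$ even positions outside $[1,2L]$ contribute at most $1/\pi$ each to the difference, and positions $1$ and $2L+1$ contribute $1/4$ each. Hence $z\ge L-K-1>0$ always. Since $1+h+\cos^2\omega=(1+h)(2-h)$,
$$\frac{\mathbb Ez}L\longrightarrow\frac\pi2\langle2-h\rangle=\pi-1\qquad(K\to\infty).\tag{3}$$

**Step 3: the procedure.** Let $t_0=0$, and let the increments $t_{j+1}-t_j$ be independent and uniform on $\{\ell,\ell+1\}$. Let $J$ be the first index with $t_J\ge n-\ell$. Then $t_J\le n$ and $J\ge(n-\ell)/(\ell+1)$.

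For each $j<J$, place an independent tile on positions $t_j+1,\dots,t_j+\ell$. Give all other positions control and weight zero. Rotate the whole arrangement uniformly on $\mathbb Z_n$, and set $W_1=W_T$.

Call the resulting signs $S_t$ and weights $Q_t$. Put $R_t=S_tQ_t$ and $Z=\sum_tR_t$, which is the sum of the tile masses. Every period with $Q_t\ne0$ is usable. Our estimator is
$$\hat\tau=\frac2Z\sum_tQ_tY_t=\frac2Z\sum_tQ_t\mu_t+\sum_t\frac{R_t}Z\delta_t .$$
By sign symmetry of the tiles, the first term has mean zero and is uncorrelated with the second. The weights $R_t/Z$ sum to one and have equal means by rotation. Thus $\hat\tau$ is unbiased.

Rotation also makes the covariance matrices circulant. Summing over the nonzero Fourier frequencies of $\mathbb Z_n$, taken in $(-\pi,\pi]$,
$$\mathrm{Var}(\hat\tau)=\frac1{n^2}\sum_{\omega\ne0}\Bigl(4\,\mathbb E\frac{|\tilde Q|^2}{Z^2}\,|\tilde\mu|^2+\mathbb E\frac{|\tilde R|^2}{Z^2}\,|\tilde\delta|^2\Bigr).\tag{4}$$
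Rotation does not change $|\tilde Q|$ or $|\tilde R|$, so we ignore it below.

**Step 4: the baseline term.** Flipping the signs and weights of one tile preserves the joint law and $Z$. Cross terms between tiles therefore vanish. Writing $z_j$ for the tile masses and dropping one positive mass from the denominator,
$$\mathbb E\Bigl[\frac{|\tilde Q|^2}{Z^2}\Bigm|J\Bigr]\le J\,\mathbb E|\tilde q|^2\;\mathbb E\bigl[(z_1+\dots+z_{J-1})^{-2}\mid J\bigr]=(1+o(1))\frac{\mathbb E|\tilde q|^2}{J(\mathbb Ez)^2}.$$
Here $K$ is fixed and $n\to\infty$. The last step uses the law of large numbers and bounded convergence, since the masses are bounded away from zero. The $o(1)$ is uniform in $\omega$ and in the possible values of $J$.

By Parseval's identity, $\sum_t\nu_t^2=n^{-1}\sum_{\omega\ne0}(2+2\cos\omega)|\tilde\mu|^2$. Together with (2), this bounds the first part of (4) by $(a_K+o(1))U$, where
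$$a_K=\frac{(\ell+1)L(\pi/2+2\eta_K)}{(\mathbb Ez)^2}.$$
By (3), $a_K\to\pi/(\pi-1)^2$. Fix $K$ so that $a_K$ is within $\varepsilon/2$ of this limit.

**Step 5: the effect term.** Constants in this step may depend on $K$. We have $\tilde R(\omega)=\sum_{j<J}e^{\mathrm i\omega t_j}\rho_j(\omega)$, where the $\rho_j$ are bounded, i.i.d. and independent of the offsets. Hence
$$\mathbb E|\tilde R|^2=O(n+\mathbb E|X|^2),\qquad X=\sum_{j<J}e^{\mathrm i\omega t_j}.$$
Let $\phi(\omega)=\mathbb Ee^{\mathrm i\omega t_1}$, so that $|\phi|=\cos(\omega/2)$. Then
$$(1-\phi)X=1-e^{\mathrm i\omega t_J}+\sum_{j<J}\bigl(e^{\mathrm i\omega t_{j+1}}-\phi e^{\mathrm i\omega t_j}\bigr).$$
Since $e^{\mathrm i\omega n}=1$, we have $|1-e^{\mathrm i\omega t_J}|\le\ell|\omega|$. The sum is a martingale stopped at a bounded time. Its second moment is $(1-|\phi|^2)\,\mathbb EJ\le n\omega^2/4$.

Finally, $|1-\phi(\omega)|/|\omega|$ is bounded away from zero on $0<|\omega|\le\pi$, because $\phi'(0)\ne0$ and $|\phi|<1$ away from zero. Thus $\mathbb E|X|^2=O(n)$ uniformly over the nonzero frequencies.

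Since $Z$ is at least a constant times $n$, the second part of (4) is
$$O(n^{-3})\sum_{\omega\ne0}|\tilde\delta|^2=O(n^{-2})\sum_t(\delta_t-\tau)^2 .\qquad∎$$

### A.5 Proof of Theorem 5

Let $r=2-\sqrt3$. Then
$$1+r^2=4r,\qquad\frac{1-r}{4r}=\frac{1+\sqrt3}4 .$$
Choose $\varepsilon>0$ with $\gamma(1+\varepsilon)<(1-r)/(4r)$.

**The prior.** Smoothly cut off the square root of a normal density, then normalize and rescale. This gives an even density $p$ supported in $[-B/8,B/8]$, with a smooth square root. We can arrange that its variance $v$ and Fisher information $I$ satisfy $Iv\le1+\varepsilon$, and that $v/B^2$ depends only on $\varepsilon$.

Let $\xi_t$ be i.i.d. with density $p$, and put $\alpha_1=0$ and $\alpha_t=r\alpha_{t-1}+\xi_t$. Then $|\alpha_t|\le B/4$. Independently, let $\theta$ have the law of $n^{-1/4}\xi_2$. Its density has Fisher information $I\sqrt n$.

Set $Y_1=B/2$ and, for $t\ge2$,
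$$Y_t=\frac B2+\alpha_t+\frac\theta2d_t,\qquad d_t=W_{t-1}+W_t-1 .$$
These tables satisfy Assumptions 1 and 2 and have constant effect $\theta$.

**The information in a path.** Put $d_1=d_{T+1}=0$. Each $d_t$ lies in $\{-1,0,1\}$, and consecutive values never have opposite signs. Hence $d_t^2+d_{t-1}^2-d_td_{t-1}\le1$. For every path,
$$\sum_{t=2}^T(d_t-rd_{t-1})^2\le\sum_{t=2}^{T+1}(d_t-rd_{t-1})^2=2r\sum_{t=2}^{T+1}\bigl(d_t^2+d_{t-1}^2-d_td_{t-1}\bigr)\le2rT.\tag{5}$$

**The Bayes risk.** We may clip $\hat\tau$ to $[-B,B]$ and condition on the seed. Write $y_t=Y_t-B/2$, so that $d_t$ is a function of the earlier $y$'s. The joint density of $(\theta,y)$ is the prior density of $\theta$ times
$$\prod_{t=2}^Tp\Bigl(y_t-ry_{t-1}-\frac\theta2(d_t-rd_{t-1})\Bigr).$$
Its logarithmic derivative $\Lambda$ in $\theta$ is the prior score minus
$$\frac12\sum_{t=2}^T(d_t-rd_{t-1})\frac{p'}p(\xi_t).$$
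All these terms are orthogonal, because $d_t$ is determined before $\xi_t$ and $\mathbb E[(p'/p)(\xi_t)]=0$. By (5),
$$\mathbb E\Lambda^2\le I(\sqrt n+rT/2).$$
Integration by parts in $\theta$ gives $\mathbb E[(\hat\tau-\theta)\Lambda]=1$, as in [4]. By the Cauchy–Schwarz inequality, the average risk over the prior satisfies
$$\mathbb E\,\mathrm{MSE}\ge(1-o(1))\frac{2v}{(1+\varepsilon)rn}.$$

**The benchmark.** For $2\le t<T$,
$$\mathbb E(\alpha_t+\alpha_{t+1})^2\le v\Bigl(1+\frac{(1+r)^2}{1-r^2}\Bigr)=\frac{2v}{1-r}.$$
The term joining the two ends of the cycle is bounded, centering only lowers a sum of squares, and $\mathbb E\theta^2=v/\sqrt n$. Lemma 1 therefore gives
$$\mathbb EV^\dagger\le(1+o(1))\frac{8v}{(1-r)n}.$$
By the choice of $\varepsilon$, we obtain $\mathbb E[\mathrm{MSE}-\gamma V^\dagger]\ge cB^2/T$ for large $T$, with $c>0$ independent of the procedure. Some table attains at least this average. ∎

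Without carryover, take $d_t=S_t$ and $r=0$. The Bayes risk is then at least $(4-o(1))/(In)$, while complete randomization with the difference in means has average variance $4v/n$. This gives the constant $1$ mentioned in Section 5.

### A.6 Proof of Proposition 6

Let $g(\omega)=\frac12+\cos\omega$, with positive and negative parts $g_+$ and $g_-$. In this proof, Fourier transforms are taken on $\mathbb Z_T=\{1,\dots,T\}$.

Let $u$ and $v$ be independent centered Gaussian vectors whose circulant covariance matrices have eigenvalues $g_+(\omega)$ and $g_-(\omega)$. Let $\theta$ be an independent centered normal variable of variance $n^{-1/2}$. With $s=B/n$, set for $t\ge2$
$$Y_t(\mathbf 1)=\frac B2+s(u_t+v_t+\theta),\qquad Y_t(\mathbf 0)=\frac B2+s(u_t-v_t-\theta).$$
All other potential outcomes equal $B/2$.

Suppose a procedure has $\mathrm{MSE}\le\gamma V^\dagger$ on all bounded tables. Clip its estimate to $[-B,B]$, and extend it to unbounded tables by clipping its observations to $[0,B]$. The random table violates Assumption 2 with probability $O(ne^{-c'n^2})$ for some $c'>0$. By the Cauchy–Schwarz inequality and Lemma 1, the Bayes risk is at most
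$$\gamma\,\frac{4s^2}n\bigl(\Gamma+o(1)\bigr)+o(s^2/n),\qquad\Gamma=\bigl\langle(2+2\cos\omega)g_++g_-\bigr\rangle=\frac76+\frac{7\sqrt3}{4\pi}.\tag{6}$$

The assignment rule depends on the table only through earlier observations. The posterior of $\theta$ given the unclipped data is therefore the same as if the realized path had been fixed in advance. For a fixed path the model is Gaussian. Its posterior variance is the least error of a linear predictor
$$\frac1T\sum_tD_t\bigl(u_t+S_t(v_t+\theta)\bigr),$$
where $D$ is supported on usable periods. Put $R_t=S_tD_t$ and $\bar R=T^{-1}\sum_tR_t$. The error equals
$$n^{-1/2}(1-\bar R)^2+T^{-3}\sum_\omega\bigl(g_+|\tilde D|^2+g_-|\tilde R|^2\bigr).$$

Adjacent usable periods have the same sign, and $D_1=0$. Hence $D_t^2=R_t^2$ and $D_tD_{t+1}=R_tR_{t+1}$ all around $\mathbb Z_T$. By Parseval's identity, $\sum_\omega g|\tilde D|^2=\sum_\omega g|\tilde R|^2$. Rearranging,
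$$\sum_\omega\bigl(g_+|\tilde D|^2+g_-|\tilde R|^2\bigr)=\sum_\omega\bigl(g_-|\tilde D|^2+g_+|\tilde R|^2\bigr)\ge g(0)|\tilde R(0)|^2=\frac32T^2\bar R^2 .$$
Minimizing over $\bar R$ shows that the posterior variance is at least $(\sqrt n+2T/3)^{-1}$ for every path.

Since $g_-(0)=0$, the entries of $v$ sum to zero, so $\tau=2s(\theta-v_1/n)$. The term involving $v_1$ has root mean square $O(s/n)$. The Bayes risk for $\tau$ is therefore at least $(6-o(1))s^2/n$. Comparing with (6) gives
$$\gamma\ge\frac3{2\Gamma}-o(1)=\frac{18\pi}{14\pi+21\sqrt3}-o(1).\qquad∎$$
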